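# Short proofs of absolute expediency and optimality for stochastic automata in a non-discrete space of actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivero (2003) characterized the absolutely expedient reward-inaction schemes on an arbitrary set of actions in $\mathbb R^m$. He also stated that suitable step sizes lead them, with high probability, to a point mass near the optimum. We prove the characterization by evaluating a single explicit environment. We prove the optimality statement, with an explicit bound, from a geometric series and a stopped supermartingale, under two conditions that cannot be omitted. Rivero's intermediate convergence theorem is not used, and we show that it is false as printed.

## 1. Introduction

A learning automaton is absolutely expedient when its average penalty decreases in conditional mean in every environment. Lakshmivarahan and Thathachar (1973) characterized this property for finitely many actions. Rivero (2003) treated arbitrary subsets of $\mathbb R^m$. His two principal results are a characterization (his Theorem 1) and an optimality theorem (his Theorem 3). The latter is stated without proof, after a convergence theorem (his Theorem 2).

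Section 3 proves the characterization at full strength. Rivero takes a family of environments around the constant $1/2$, computes a quadratic function, locates its maximum and differentiates. The idea of testing nearly constant environments also appears in Börgers, Morales and Sarin (2004). Our simplification is to work near the constant $0$, where one environment and one inequality suffice.

Section 4 proves optimality by adapting two ideas from the finite case. The first is that an automaton with constant step may repeat one action forever. Lamberton, Pagès and Tarrès (2004) use this to prove fallibility, and Chasparis (2017) to prove convergence in finite games. Our estimate does not involve the number of actions, so it replaces all the topology in the convergence argument. The second is the exponential test function of Norman (1968); see also Lakshmivarahan and Thathachar (1976) and Oyarzun and Ruf (2014). These authors follow the probability of the optimum actions, which in a continuum is typically zero. We follow a sublevel set instead, and stop once the average penalty is small.

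Rivero's Theorems 2 and 3 cannot be proved exactly as printed. Section 5 gives counterexamples and treats continuous step sizes. The earlier sections do not depend on it.

## 2. Reinforcement scheme

Let $\mathcal A\subseteq\mathbb R^m$ carry its Borel sets. An environment is a measurable function $c:\mathcal A\to[0,1]$. At time $n$ the automaton draws an action $\alpha(n)$ from the probability measure $P_n$. It is penalized, $\beta(n)=1$, with probability $c(\alpha(n))$, and otherwise it is rewarded, $\beta(n)=0$. Rivero's scheme is

$$P_{n+1}=P_n+(1-\beta(n))\,\varepsilon(P_n)\,\big(\delta_{\alpha(n)}-\Psi(P_n)\big),\tag{1}$$

where $\Psi(P)$ is a probability measure and $0<\varepsilon(P)<1$ unless $P$ is degenerate (a point mass). For degenerate $P$ one has $\varepsilon(P)=0$, so $\Psi(P)$ plays no role and we set it equal to $P$.

Write $Pf=\int f\,dP$ and $\varepsilon_n=\varepsilon(P_n)$. Let $E_n$ denote expectation given the history before $\alpha(n)$ is drawn. The *drift* of a sequence $Z_n$ is $E_nZ_{n+1}-Z_n$. For bounded measurable $f$, (1) gives

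$$E_n(P_{n+1}f)-P_nf=\varepsilon_n\,P_n\big[(1-c)(f-\Psi(P_n)f)\big].\tag{2}$$

## 3. Characterization of absolute expediency

The average penalty is $M(n)=P_nc$. As in Rivero's proof, the scheme is called *absolutely expedient* if, at every state $P_n$ and in every environment, the drift of $M(n)$ is at most zero, with equality only when $c$ is $P_n$-a.s. constant.

**Theorem 1** *The scheme (1) is absolutely expedient if and only if $\Psi(P)=P$ at every state $P$. In that case a reward replaces $P_n$ by $(1-\varepsilon_n)P_n+\varepsilon_n\delta_{\alpha(n)}$.*

PROOF: Let $P$ be non-degenerate and $Q=\Psi(P)$. By (2), the drift of the average penalty at $P$ has the sign of

$$D=Pc-Qc-P(c^2)+Pc\cdot Qc.$$

SUFFICIENT CONDITION: If $Q=P$, then $D=-\operatorname{Var}_P(c)$.

NECESSARY CONDITION: If $Q\ne P$, some set $A$ has $t=P(A)-Q(A)>0$. The environment $c=\frac t2\mathbf 1_A$ gives $D\ge t^2/2-t^2/4>0$. ■

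The strict inequality survives uniformly small changes of $c$. The theorem therefore also holds if only environments with $0<c<1$ that are not $P$-a.s. constant are admitted.

## 4. Convergence and optimality

From now on $\Psi(P)=P$, so (2) reads

$$E_n(P_{n+1}f)-P_nf=\varepsilon_n\,P_n\big[f\,(M(n)-c)\big].\tag{3}$$

The bounded supermartingale $M(n)$ converges almost surely to a limit $M(\infty)$. We assume $M(0)<1$, since otherwise no reward ever occurs.

Put $r=1-c$ and $R_n=P_nr>0$. By convexity, a reward at $x$ changes $1/R_n$ by at most $\varepsilon_n(1/r(x)-1/R_n)$. Integrating against $r(x)P_n(dx)$ shows that $1/R_n$ is a positive supermartingale. Hence, for any step sizes,

$$R_\infty=1-M(\infty)>0\quad\text{a.s.}\tag{4}$$

**Theorem 2** *Let $\varepsilon(P)=\theta\in(0,1)$ for all non-degenerate $P$. Almost surely there is an action $\alpha^*$ such that $P_n(\{\alpha^*\})\to1$. In particular, $P_n$ converges in law to $\delta_{\alpha^*}$ and $M(\infty)=c(\alpha^*)$.*

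PROOF: Let $L$ be the event that, from some time on, a single action is selected, and that it is rewarded infinitely often. It suffices to show that $L$ has probability one.

Suppose $x$ is selected and rewarded at time $n$. After $j\ge1$ rewards in an unbroken run of $x$, its mass $q$ satisfies $q\ge\theta$ and $1-q\le(1-\theta)^j$. The run lasts until one more reward with probability

$$\sum_{k\ge0}\big(q\,c(x)\big)^k q\,r(x)=\Big(1+\frac{1-q}{q\,r(x)}\Big)^{-1}\ge\exp\Big(-\frac{(1-\theta)^j}{\theta\,r(x)}\Big).$$

The product of these bounds over $j\geq1$ is at least $e^{-1/(\theta^2r(x))}$. The function $h(u)=ue^{-1/(\theta^2u)}$, with $h(0)=0$, is convex, so

$$E_n\mathbf 1_L\ge P_n[h(r)]\ge h(R_n).$$

By Lévy's zero-one law the left side tends to $\mathbf 1_L$. By (4) the right side has a positive limit. ■

Let $c_*=\inf c$, and let $B_0$ be a Borel neighbourhood of the optimum actions. We use two conditions:

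(H1) $P_0(c\le c_*+\eta)>0$ for every $\eta>0$.

(H2) For some $g>0$, we have $c\ge c_*+g$ outside $B_0$.

Both hold, for every $B_0$, when $\mathcal A$ is compact, $c$ is continuous and the support of $P_0$ contains an optimum action.

**Theorem 3** *In the setting of Theorem 2, for every $0<\eta\le1$,*

$$E\,c(\alpha^*)-c_*\le2\eta+\exp\Big(-\frac\eta\theta\,P_0(c\le c_*+\eta)\Big).\tag{5}$$

*Consequently, if (H1) and (H2) hold and $0<p<1$, then for all sufficiently small $\theta$ the sequence $P_n$ converges to a degenerate measure concentrated on $B_0$ with probability greater than $p$.*

PROOF: Let $X_n=P_n(c\le c_*+\eta)$ and $\Delta=X_{n+1}-X_n$. Let $\tau$ be the first time at which $M(n)\le c_*+2\eta$. For $n<\tau$, (3) and (1) give

$$E_n\Delta\ge\eta\,\varepsilon_nX_n,\qquad E_n\Delta^2\le\varepsilon_n^2X_n(1-X_n)\le\theta\,\varepsilon_nX_n.$$

Take $\lambda=\eta/\theta$, so that $|\lambda\Delta|\le1$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $E_ne^{-\lambda\Delta}\le1$. Thus $e^{-\lambda X_{n\wedge\tau}}$ is a supermartingale.

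On $\{\tau=\infty\}$ we have $c(\alpha^*)=M(\infty)\ge c_*+2\eta$, and so $X_n\to0$. Therefore $\Pr(\tau=\infty)\le e^{-\lambda X_0}$. Optional stopping for the bounded supermartingale $M(n)$ now gives

$$E\,c(\alpha^*)=E\,M(\infty)\le E\,M(\tau)\le c_*+2\eta+e^{-\lambda X_0},$$

which is (5).

By (H2) and Markov's inequality, $\Pr(\alpha^*\notin B_0)$ is at most the right side of (5) divided by $g$. Fix $\eta$ with $2\eta<g(1-p)$. By (H1), the exponential term tends to zero with $\theta$. ■

## 5. Scope of the conditions

Rivero's convergence theorem assumes the following, where we take continuity in $P$ to refer to convergence in law.

(i) $\varepsilon$ is continuous and vanishes exactly at the degenerate measures.

(ii) $c$ is continuous, with compact range and finite level sets.

### 5.1. Neither (H1) nor (H2) can be omitted

If $B_0$ is open and $P_0(B_0)=0$, then every $P_n$, and hence every limit in law, gives $B_0$ mass zero. So (H1) cannot be dropped.

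For (H2), let $\mathcal A=\{0\}\cup\{1/k,\,k:k=2,3,\dots\}$, with $c(0)=0$ and $c(1/k)=c(k)=1/k$. Let $P_0$ give no mass to $0$ and positive mass to every pair $\{1/k,k\}$, with the share $4^{-k}$ of that mass on $1/k$. Then (ii) and (H1) hold.

The two actions in a pair have equal penalties, so each share is a martingale, whatever the step sizes. By the maximal inequality, the probability that some share ever reaches $1/2$ is at most $\sum_{k\ge2}2\cdot4^{-k}=1/6$. With probability at least $5/6$, the open neighbourhood $B_0=\mathcal A\cap[0,1)$ therefore has $P_n(B_0)\le1/2$ for all $n$.

### 5.2. Continuous step sizes

The step in Theorem 3 can be chosen to satisfy (i). We use the following case of the theorem of Robbins and Siegmund (1971).

(RS) *A non-negative, integrable, adapted sequence converges to a finite limit almost surely on the event that the positive parts of its drifts are summable.*

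Summing the drifts of $M(n)$ and taking expectations also gives

$$\sum_n\varepsilon_n\operatorname{Var}_{P_n}(c)<\infty\quad\text{a.s.}\tag{6}$$

Let $s(P)=\big(\iint\min(1,|x-y|)\,P(dx)P(dy)\big)^{1/4}$.

**Proposition 4** *The conclusion of Theorem 2 holds whenever $\varepsilon\ge as$ for a constant $a>0$. Theorem 3 also holds for the step $\varepsilon=\theta s$, which satisfies (i).*

PROOF: We may assume that $P_0$ is non-degenerate. Put $w_n=\prod_{k<n}\big(1-\varepsilon_k(1-\beta(k))\big)$. Then $P_n-w_nP_0$ is a positive measure carried by the actions already selected. Hence $\varepsilon_n\ge b\sqrt{w_n}$ with $b=as(P_0)>0$, and

$$\sqrt{w_n}-\sqrt{w_{n+1}}\ge\tfrac b2\,w_n(1-\beta(n)).$$

It follows that $E\sum w_nR_n\le2/b$, so $\sum w_n<\infty$ a.s. by (4). A new action is selected at time $n$ with conditional probability at most $w_n$. By the conditional Borel–Cantelli lemma, the set $F$ of all selected actions is a.s. finite.

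Let $\gamma>0$ be a lower bound for the non-zero values of $|c(x)-c(y)|$ on $F\times F$. Then

$$P_n|c-M(n)|\le\iint|c(x)-c(y)|\,P_n(dx)P_n(dy)\le2w_n+\frac2\gamma\operatorname{Var}_{P_n}(c).$$

By (3), (6) and (RS), almost surely $P_n(B)$ converges for every ball $B$ with rational centre and radius. These balls isolate the points of $F$, and $w_n\to0$. So $P_n$ converges in total variation to a probability measure $P$ on $F$.

Since $w_n\to0$, there are infinitely many rewards. Each moves $P_n$ by $\varepsilon_n\|\delta_{\alpha(n)}-P_n\|$ in total variation. If $P$ were non-degenerate, both factors would stay away from zero, contradicting convergence.

The proof of Theorem 3 used only this convergence and the bound $\varepsilon_n\le\theta$, so it applies to $\varepsilon=\theta s$. ■

### 5.3. Conditions (i) and (ii) do not imply convergence

Under (i) and (ii), (6) shows that every limit point $P$ of $\{P_n\}$ satisfies $\varepsilon(P)\operatorname{Var}_P(c)=0$, and hence $\operatorname{Var}_P(c)=0$. Thus, almost surely,

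$$\text{every limit point in law of }\{P_n\}\text{ is concentrated on }\{c=M(\infty)\}.\tag{7}$$

Rivero's Theorem 2 asserts in addition that the limit exists. His proof takes for granted that the masses near the individual points of this level set converge, and they need not.

**Proposition 5** *Let $\mathcal A=[-1,1]$, $c(x)=1-x^2$ and $\varepsilon(P)=e^{-1/v(P)}$, where $v(P)$ is the variance of $P$ and $e^{-1/0}=0$. Conditions (i) and (ii) hold, but for some $P_0$ the sequence $P_n$ almost surely has no limit in law.*

PROOF: Conditions (i) and (ii) are immediate, and $\varepsilon\le1/e$. Let $x_j=(-1)^jj/(j+1)$, so that $c_j=c(x_j)$ is strictly decreasing for $j\ge0$. Let $S$ be the space of probability measures on $\{x_j:j\ge1\}$, which is complete in total variation.

We first show that if $P_0\in S$ has finite support with largest index $K$, then $P_n\to\delta_{x_K}$ a.s. By compactness and (7), $P_n\to\delta_{x_k}$ for some random $k\le K$. Fix $k<K$ and work on the event that this is the limit. Put

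$$X_n=P_n\{x_j:j>k\}>0,\qquad Y_n=P_n\{x_j:j<k\},\qquad\kappa=(c_{k-1}-c_k)/4.$$

Always $X_{n+1}\ge(1-\varepsilon_n)X_n\ge e^{-2\varepsilon_n}X_n$. Since $M(n)\to c_k$, (3) gives $E_nY_{n+1}\le(1-2\kappa\varepsilon_n)Y_n$ for large $n$. So $Y_nX_n^{-\kappa}$ eventually has non-positive drift, and it is bounded by (RS). Therefore $v(P_n)\le4(X_n+Y_n)=O(X_n^\kappa)$. As $X_n\to0$, this yields $\varepsilon_n=o(X_n)$.

With $\Delta=X_{n+1}-X_n$, we have $E_n\Delta^2\le\varepsilon_n^2X_n$ and $X_{n+1}\ge X_n/2$. Hence

$$E_n\frac1{X_{n+1}}-\frac1{X_n}=E_n\Big(-\frac{\Delta}{X_n^2}+\frac{\Delta^2}{X_n^2X_{n+1}}\Big)\le\frac{\varepsilon_n}{X_n}\Big(c_{k+1}-M(n)+\frac{2\varepsilon_n}{X_n}\Big),$$

which is eventually negative. By (RS), $1/X_n$ is bounded, contradicting $X_n\to0$. So the event is null, and the claim follows.

Now let $\mu_n$ be the mean of $P_n$. For $i\ge1$, let $U_i^\pm$ be the set of $P_0\in S$ such that $\Pr(\pm\mu_n>1/3)>1-2^{-i}$ for some $n\ge i$. Each $U_i^\pm$ is dense, because it contains every finitely supported measure whose largest index has the appropriate parity.

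Each $U_i^\pm$ is also open. There are countably many histories of length $n$, and along each of them both its probability and $\mu_n$ depend continuously on $P_0$. So $\Pr(\pm\mu_n>1/3)$ is lower semicontinuous in $P_0$.

By Baire's theorem, some $P_0$ lies in all the $U_i^\pm$. For this $P_0$, the Borel–Cantelli lemma shows that almost surely $\mu_n>1/3$ infinitely often and $\mu_n<-1/3$ infinitely often. ■
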